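# A short proof of Osmolovskii's second-order sufficient conditions for a bounded strong minimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal control problems for ordinary differential equations with $C^2$ data, endpoint constraints of equality and inequality type, and inequality constraints on the control. Osmolovskii proved that, if the gradients of the active control constraints are linearly independent, then a growth condition on the Hamiltonian and coercivity of a maximum of quadratic forms on the critical cone imply bounded strong growth of the violation function. We give a short, self-contained proof. It rests on one lemma, proved by induction on the number of integral constraints: almost critical directions can be made critical after sets of small measure have been discarded. The proof needs only positive linear independence of the active gradients.

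**Mathematics Subject Classification.** 49K15.

**Keywords and phrases.** Bounded strong minimum, critical cone, second order sufficient condition, violation function, facial reduction.

## 1. Introduction

This paper is concerned with the sufficient condition for a bounded strong minimum given by Osmolovskii in [9], Theorem 4.1, and announced by Levitin, Milyutin and Osmolovskii in [6]. The condition requires no qualification of the endpoint constraints, no uniqueness of multipliers and no strict complementarity. Its proof takes up Sections 5–11 of [9]. It goes through a chain of lower bounds over successive classes of sequences, the construction of a "support" of the critical cone, and an extension of Hoffman's error bound [5] to cones in dual spaces.

The shorter arguments known to us prove other statements. Osmolovskii [10] gave a simpler proof for a weak minimum in a problem without endpoint constraints; see also [11], Section 4. Bonnans and Osmolovskii [2] allow positively linearly independent gradients but, as explained in [9], impose a qualification condition and a restoration property on the endpoint constraints. Another standard route passes to a weak limit of normalized variations under a Legendre-type hypothesis; see Bonnans and Shapiro [3] and, for bounded strong minima with state constraints, Bonnans, Dupuis and Pfeiffer [1]. Under the hypotheses of [9], however, the quadratic forms need not be weakly lower semicontinuous on the critical cone (Remark 3.4). Discontinuous controls and mixed constraints are treated at much greater length in [8].

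Our aim is to prove the full theorem of [9] directly. We normalize a sequence of variations that violates the conclusion and remove one set of small measure from each member. What remains is close to the critical cone, where coercivity applies. On the removed set we apply the growth of the Hamiltonian to the original variation.

Several ingredients come from earlier work. The violation function and its estimate by the Lagrange function are from [6,9], and Step 1 in Section 5 follows [9], Proposition 5.2. The separation of small and large values of the control variation is used in [1,2,9], and sets of small measure are removed in [9], Section 9. The alternative in our induction is a step of facial reduction in the sense of Borwein and Wolkowicz [4]; see [7] for its use in error bounds. The same mechanism produces the support in [9], Section 7.

The simplification has two sources. First, Lemma 6.1 allows an $L^1$ error in the pointwise constraints. Its hypotheses therefore survive when an integral constraint is turned into a pointwise one, and a short induction replaces both the support and the error bounds. Second, we never have to restore the nonlinear control constraints after changing a variation. Independence of their gradients then serves only to bound the multipliers, and positive linear independence is enough. For the sufficient condition stated below, this gives an extension of the kind hoped for in the introduction of [9]. We do not consider necessary conditions.

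Sections 2 and 3 contain the problem and the theorem. Section 4 introduces the Lagrange function and states the basic lemma. The theorem is proved in Section 5 and the lemma in Section 6. No result of the cited papers is used in the proofs.

## 2. The problem. Lagrange multipliers

On a fixed interval $[0,T]$ we consider the problem

$$J(w):=\phi_0(\eta)\to\min,\qquad \eta:=(y(0),y(T)), \tag{2.1}$$

$$\dot y=f(u,y),\qquad u(t)\in U:=\{\xi\in\mathbb R^m\mid g(\xi)\le0\}\quad\text{a.e.}, \tag{2.2}$$

$$\phi_i(\eta)\le0,\quad i=1,\dots,r_1,\qquad \phi_i(\eta)=0,\quad i=r_1+1,\dots,r. \tag{2.3}$$

The mappings $f:\mathbb R^m\times\mathbb R^n\to\mathbb R^n$, $g:\mathbb R^m\to\mathbb R^q$ and $\phi_i:\mathbb R^{2n}\to\mathbb R$ are $C^2$. The pair $w=(u,y)$ belongs to $\mathcal W:=L^\infty(0,T;\mathbb R^m)\times W^{1,1}(0,T;\mathbb R^n)$. From now on $w$ is a fixed feasible pair.

We assume *positive linear independence* of the active gradients of $g$: for $\xi\in U$ and a row vector $\alpha$,

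$$\alpha\ge0,\quad \alpha g(\xi)=0,\quad \alpha g'(\xi)=0\quad\Longrightarrow\quad\alpha=0. \tag{2.4}$$

The linear independence assumed in [9] implies (2.4).

Some components of $y$, possibly none, may be *unessential*. This means that $f$ does not depend on them and that each $\phi_i$ is affine in the vector of their initial and final values, the other arguments being fixed. The remaining, *essential*, components form the vector $\underline y$.

For row vectors $\mu,p,a$, set

$$\varphi^\mu=\sum_{i=0}^r\mu_i\phi_i,\qquad H(u,y,p)=pf(u,y),\qquad \overline H(u,y,p,a)=H(u,y,p)+ag(u).$$

Derivatives written without arguments are evaluated along $w$. Let $\Lambda_0$ be the set of triples $\lambda=(\mu,p,a)$, with $p$ Lipschitz continuous and $a\in L^\infty$, such that

$$\begin{aligned}
&|\mu|=1,\qquad \mu_i\ge0\ \ (0\le i\le r_1),\qquad \mu_i\phi_i(\eta)=0\ \ (1\le i\le r_1),\\
&a\ge0,\qquad ag(u)=0,\qquad \overline H_u=0,\qquad -\dot p=H_y\quad\text{a.e.},\\
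&(-p(0),p(T))=\varphi^\mu_\eta .
\end{aligned} \tag{2.5}$$

## 3. Growth of order $\gamma$. Second order sufficient conditions

For a variation $\delta w=(\delta u,\delta y)\in\mathcal W$ we write $\delta\eta=(\delta y(0),\delta y(T))$ and $\delta f=f(w+\delta w)-f(w)$, and similarly for other increments. Positive parts are denoted by the subscript $+$ and are taken componentwise. The *violation function* is

$$\sigma(\delta w)=(\delta\phi_0)_++\sum_{i=1}^{r_1}\phi_i(\eta+\delta\eta)_++\sum_{i=r_1+1}^r|\phi_i(\eta+\delta\eta)|+\|\delta\dot y-\delta f\|_1 .$$

**Definition 3.1.** An *order function* is a continuous function $\Gamma:\mathbb R^m\to\mathbb R$ that equals $|\xi|^2$ near $\xi=0$ and is positive for $\xi\ne0$. The corresponding *order* is

$$\gamma(\delta w)=\|\delta y\|_\infty^2+\int_0^T\Gamma(\delta u)\,dt .$$

In [9], $\Gamma$ is also locally Lipschitz, which we shall not need.

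**Definition 3.2.** Let $S$ be the set of sequences $\{\delta w_k\}$ in $\mathcal W$ such that

$$u+\delta u_k\in U\ \text{a.e.},\qquad \sup_k\|\delta u_k\|_\infty<\infty,\qquad |\delta y_k(0)|+\|\delta\underline y_k\|_\infty+\sigma(\delta w_k)\to0 .$$

*Bounded strong $\gamma$-sufficiency* holds at $w$ if there is $c>0$ such that every sequence in $S$ satisfies $\sigma(\delta w_k)\ge c\,\gamma(\delta w_k)$ for all large $k$.

If $w+\delta w$ is feasible, then $\sigma(\delta w)=(\delta J)_+$. This property therefore gives growth of order $\gamma$ for the cost, and in particular a strict bounded strong minimum.

For a direction $z=(v,x)\in\mathcal W$, put

$$\zeta=(x(0),x(T)),\qquad \|z\|^2=\|v\|_2^2+\|x\|_\infty^2 .$$

Let $I$ consist of $0$ and the indices $i\in\{1,\dots,r_1\}$ with $\phi_i(\eta)=0$. Let $G(t)$ be the matrix whose $j$th row is $g_j'(u(t))$ if $g_j(u(t))=0$, and zero otherwise. The *critical cone* $\mathcal K$ is the set of $z\in\mathcal W$ satisfying

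$$\dot x=f'(w)z,\quad Gv\le0\ \ \text{a.e.},\qquad \phi_i'(\eta)\zeta\le0\ \ (i\in I),\qquad \phi_i'(\eta)\zeta=0\ \ (i>r_1).$$

For $\lambda\in\Lambda_0$ define

$$\Omega(z,\lambda)=\frac12\langle\varphi^\mu_{\eta\eta}\zeta,\zeta\rangle+\frac12\int_0^T\langle\overline H_{ww}z,z\rangle\,dt .$$

Finally, for $C>0$ let $M(C\Gamma)$ be the set of $\lambda\in\Lambda_0$ such that, for a.a. $t$,

$$H(\xi,y(t),p(t))-H(u(t),y(t),p(t))\ge C\,\Gamma(\xi-u(t))\quad\text{for all }\xi\in U. \tag{3.1}$$

**Theorem 3.3.** *Let $w$ be feasible for problem (2.1)–(2.3), with $C^2$ data satisfying (2.4). Suppose that, for an order function $\Gamma$ and numbers $C,C_{\mathcal K}>0$, the set $M(C\Gamma)$ is nonempty and*

$$\sup_{\lambda\in M(C\Gamma)}\Omega(z,\lambda)\ge C_{\mathcal K}\big(|x(0)|^2+\|v\|_2^2\big)\quad\text{for all }z=(v,x)\in\mathcal K. \tag{3.2}$$

*Then bounded strong $\gamma$-sufficiency holds at $w$.*

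For linearly independent active gradients, this is Theorem 4.1 of [9].

**Remark 3.4.** The hypotheses do not make $\Omega$ weakly lower semicontinuous on $\mathcal K$. Minimize $y(T)$ subject to $\dot y=u_1^2+4u_1u_2+u_2^2$, $y(0)=0$, $u\ge0$. At $w=0$ the multiplier is unique, $\mu_0>0$, $\mathcal K=\{(v,0)\mid v\ge0\}$, and

$$\Omega=\mu_0\int_0^T(v_1^2+4v_1v_2+v_2^2)\,dt .$$

The theorem applies with $\Gamma=|\cdot|^2$ and $C=C_{\mathcal K}=\mu_0$. Controls alternating ever faster between $(2,0)$ and $(0,2)$ on intervals of equal length give $\Omega=4\mu_0T$, whereas their weak limit $(1,1)$ gives $6\mu_0T$.

## 4. Auxiliary assertions

### 4.1. The Lagrange function

For $\lambda\in\Lambda_0$ and $\delta w\in\mathcal W$, set

$$\Delta=\delta H-H_y\delta y,\qquad \Psi(\delta w,\lambda)=\delta\varphi^\mu-\varphi^\mu_\eta\delta\eta+\int_0^T\Delta\,dt . \tag{4.1}$$

**Proposition 4.1.** *The norms $\|p\|_\infty$ and $\|a\|_\infty$ are bounded on $\Lambda_0$, and there is $\kappa>0$ such that*

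$$\Psi(\delta w,\lambda)\le\kappa\,\sigma(\delta w)\quad\text{for all }\delta w\in\mathcal W,\ \lambda\in\Lambda_0. \tag{4.2}$$

*Proof.* Since $|\mu|=1$, the adjoint equation and Gronwall's inequality bound $p$. By (2.4), $|\alpha g'(\xi)|$ is bounded away from zero on the compact set

$$\{(\xi,\alpha)\mid \xi\in U,\ |\xi|\le\|u\|_\infty,\ \alpha\ge0,\ \alpha g(\xi)=0,\ |\alpha|=1\}.$$

Hence the equation $ag'(u)=-pf_u$ bounds $a$.

Integration by parts gives $\int_0^Tp\,\delta\dot y\,dt=\varphi^\mu_\eta\delta\eta+\int_0^TH_y\delta y\,dt$. Since $\mu_i\phi_i(\eta)=0$ for $i\ge1$, it follows that

$$\Psi(\delta w,\lambda)=\mu_0\,\delta\phi_0+\sum_{i=1}^r\mu_i\phi_i(\eta+\delta\eta)-\int_0^Tp(\delta\dot y-\delta f)\,dt .$$

The signs of the $\mu_i$ and the bounds on $\mu$ and $p$ yield (4.2). □

### 4.2. Almost critical directions

The cone $\mathcal K$ is the zero set of the positively homogeneous functional

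$$\rho(z)=\|\dot x-f'(w)z\|_1+\|(Gv)_+\|_1+\sum_{i\in I}(\phi_i'(\eta)\zeta)_++\sum_{i>r_1}|\phi_i'(\eta)\zeta| .$$

Below, all subsets of $[0,T]$ are measurable, and $\chi_E$ is the characteristic function of $E$. We shall repeatedly use the following consequence of the Cauchy–Schwarz inequality:

$$\sup_k\|v_k\|_2<\infty,\quad \operatorname{meas}E_k\to T\quad\Longrightarrow\quad\|v_k-\chi_{E_k}v_k\|_1\to0. \tag{4.3}$$

**Lemma 4.2.** *Let $z_k=(v_k,x_k)\in\mathcal W$ satisfy $\sup_k\|z_k\|<\infty$ and $\rho(z_k)\to0$. Then there are $\hat z_k\in\mathcal K$ and sets $E_k\subset[0,T]$ such that*

$$\operatorname{meas}E_k\to T,\qquad \|\hat z_k-(\chi_{E_k}v_k,x_k)\|\to0 .$$

This lemma is proved in Section 6.

## 5. Proof of Theorem 3.3

Write $M=M(C\Gamma)$. By (3.2) and Gronwall's inequality for $\dot x=f'(w)z$, there is $C'>0$ such that

$$\sup_{\lambda\in M}\Omega(z,\lambda)\ge C'\|z\|^2\quad\text{for all }z\in\mathcal K. \tag{5.1}$$

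We show that Definition 3.2 is satisfied by any $c$ with $0<\kappa c<\min\{C,C'\}$.

Suppose not. After passing to a subsequence, we have $\{\delta w_k\}\in S$ with

$$\sigma_k:=\sigma(\delta w_k)<c\,\gamma_k,\qquad \gamma_k:=\gamma(\delta w_k), \tag{5.2}$$

for all $k$. In particular, $\gamma_k>0$. The letter $L$ denotes constants that may depend on this sequence, but not on $k$, $t$ or $\lambda\in M$. All remainder estimates are uniform in $\lambda\in M$, by Proposition 4.1.

The definition of $\sigma$ gives

$$\|\delta y_k\|_\infty\le|\delta y_k(0)|+\|\delta_kf\|_1+\sigma_k . \tag{5.3}$$

Since $f$ depends only on $u$ and $\underline y$, the right-hand side is bounded. Thus the functions $\delta w_k$ are uniformly bounded. By Definition 3.1 we then have

$$|\delta u_k|^2\le L\,\Gamma(\delta u_k),\qquad\text{and hence}\qquad\|\delta w_k\|^2\le L\gamma_k. \tag{5.4}$$

We need two pointwise lower bounds for the integrand $\Delta_k$ of $\Psi(\delta w_k,\lambda)$, $\lambda\in M$. First,

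$$\Delta_k=H(u+\delta u_k,y,p)-H(u,y,p)+\int_0^1p\big[f_y(u+\delta u_k,y+s\delta y_k)-f_y(u,y)\big]\delta y_k\,ds .$$

The last integral involves only essential components, so (3.1) gives

$$\Delta_k\ge C\,\Gamma(\delta u_k)-L|\delta\underline y_k|\big(|\delta u_k|+|\delta\underline y_k|\big). \tag{5.5}$$

Second, $a\,\delta_kg=ag(u+\delta u_k)\le0$ and $\overline H_w\delta w_k=H_y\delta y_k$. Therefore

$$\Delta_k\ge\delta_k\overline H-\overline H_w\delta w_k=\tfrac12\langle\overline H_{ww}\delta w_k,\delta w_k\rangle+o(|\delta w_k|^2), \tag{5.6}$$

where the remainder is uniform in $t$ as $|\delta w_k(t)|\to0$.

*Step 1: $\gamma_k\to0$.* Fix $\lambda\in M$. The expression $\delta\varphi^\mu-\varphi^\mu_\eta\delta\eta$ is continuous in $\delta\eta$ and vanishes when the essential components of $\delta\eta$ are zero. It therefore tends to zero along the bounded sequence $\delta\eta_k$, whose essential components tend to zero. Now (4.1), (4.2) and (5.5) give

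$$C\int_0^T\Gamma(\delta u_k)\,dt\le\kappa\sigma_k+o(1)\to0 .$$

By (5.4), $\|\delta u_k\|_2\to0$. Hence $\|\delta_kf\|_1\to0$, and (5.3) gives $\|\delta y_k\|_\infty\to0$. Thus $\gamma_k\to0$.

*Step 2: passage to the critical cone.* Put $z_k=(v_k,x_k)=\delta w_k/\sqrt{\gamma_k}$. Then $\|z_k\|\le L$ and $\|x_k\|_\infty\le1$.

Where $g_j(u)=0$, the inequality $g_j(u+\delta u_k)\le0$ implies $g_j'(u)\delta u_k\le L|\delta u_k|^2$. Expanding $f$ and the $\phi_i$ to first order as well, and using (5.2) and (5.4), we get

$$\rho(\delta w_k)\le\sigma_k+L\|\delta w_k\|^2=O(\gamma_k).$$

Consequently $\rho(z_k)=O(\sqrt{\gamma_k})\to0$.

Let $D_k=\{t\mid|\delta u_k(t)|\le\gamma_k^{1/4}\}$. By (5.4) and Chebyshev's inequality, its complement has measure at most $L\sqrt{\gamma_k}$. By (4.3), the sequence $(\chi_{D_k}v_k,x_k)$ also satisfies the hypotheses of Lemma 4.2. Apply the lemma to it and intersect the resulting sets with $D_k$. We obtain $E_k\subset D_k$ and $\hat z_k\in\mathcal K$ with

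$$\operatorname{meas}E_k\to T,\qquad\|\hat z_k-z_k'\|\to0,\qquad\text{where }z_k':=(\chi_{E_k}v_k,x_k).$$

The forms $\Omega(\cdot,\lambda)$ have a common Lipschitz constant on each $\|\cdot\|$-bounded set. So (5.1), applied to $\hat z_k$, yields

$$\sup_{\lambda\in M}\Omega(z_k',\lambda)\ge C'\|z_k'\|^2-o(1). \tag{5.7}$$

*Step 3: the lower bound for $\Psi$.* Set

$$B_k=[0,T]\setminus E_k,\qquad\beta_k=\frac1{\gamma_k}\int_{B_k}\Gamma(\delta u_k)\,dt\ge0 .$$

On $E_k$ we have $|\delta w_k|\le\gamma_k^{1/4}+\gamma_k^{1/2}\to0$. For large $k$, therefore, $\Gamma(\delta u_k)=|\delta u_k|^2$ on $E_k$, and

$$\|z_k'\|^2+\beta_k=1. \tag{5.8}$$

In (4.1), expand the endpoint term to second order, use (5.6) on $E_k$, and use (5.5) on $B_k$. With $\zeta_k=(x_k(0),x_k(T))$, this gives

$$\frac{\Psi(\delta w_k,\lambda)}{\gamma_k}\ge\frac12\langle\varphi^\mu_{\eta\eta}\zeta_k,\zeta_k\rangle+\frac12\int_{E_k}\langle\overline H_{ww}z_k,z_k\rangle\,dt+C\beta_k-L\int_{B_k}(|v_k|+1)\,dt-o(1).$$

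The last integral tends to zero by (4.3). The sum of the first two terms differs from $\Omega(z_k',\lambda)$ by $\frac12\int_{B_k}\langle H_{yy}x_k,x_k\rangle\,dt$, which also tends to zero. Hence, uniformly on $M$,

$$\Psi(\delta w_k,\lambda)/\gamma_k\ge\Omega(z_k',\lambda)+C\beta_k-o(1).$$

Take the supremum over $\lambda\in M$. By (4.2), (5.2), (5.7) and (5.8),

$$\kappa c\ge C'\|z_k'\|^2+C\beta_k-o(1)\ge\min\{C,C'\}-o(1).$$

This contradicts the choice of $c$. □

## 6. Proof of the basic lemma

### 6.1. Pointwise inequalities with finitely many integral equalities

The next statement does not involve the control problem.

**Lemma 6.1.** *Let $P$ and $A$ be bounded measurable matrix functions on $[0,T]$ with $N$ columns. Let $v_k\in L^\infty(0,T;\mathbb R^N)$ satisfy*

$$\sup_k\|v_k\|_2<\infty,\qquad\|(Pv_k)_+\|_1\to0,\qquad\int_0^TAv_k\,dt\to0. \tag{6.1}$$

*Then there are $\hat v_k\in L^\infty(0,T;\mathbb R^N)$ and sets $E_k\subset[0,T]$ such that $P\hat v_k\le0$ a.e., $\int_0^TA\hat v_k\,dt=0$, and*

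$$\operatorname{meas}E_k\to T,\qquad\|\hat v_k-\chi_{E_k}v_k\|_\infty\to0. \tag{6.2}$$

*Proof.* Let $d\ge0$ be the number of rows of $A$. We use induction on $d$, with $P$ arbitrary. Set

$$R=\{v\in L^\infty\mid Pv\le0\ \text{a.e.}\},\qquad l(v)=\int_0^TAv\,dt\in\mathbb R^d .$$

(a) *The pointwise constraints.* Let $\pi_k(t)$ be the Euclidean projection of $v_k(t)$ onto the cone $\{\xi\mid P(t)\xi\le0\}$. It is measurable in $t$: it is the limit, as $j\to\infty$, of the unique minimizer of $|\xi-v_k(t)|^2+j|(P(t)\xi)_+|^2$, which depends continuously on $(v_k(t),P(t))$. Since $|\pi_k|\le|v_k|$, we have $\pi_k\in R$.

We claim that $\pi_k-v_k\to0$ in measure. It suffices to check this along subsequences on which $(Pv_k)_+\to0$ a.e., because every subsequence contains one. Along such a subsequence, for a.a. $t$, every cluster point $\xi$ of $v_k(t)$ satisfies $P(t)\xi\le0$. Hence

$$|\pi_k-v_k|\,\chi_{\{|v_k|\le h\}}\to0\quad\text{a.e., for each }h>0 .$$

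Also $\operatorname{meas}\{|v_k|>h\}\le h^{-2}\|v_k\|_2^2$, which is small uniformly in $k$ for large $h$. The claim follows.

We can therefore choose $\alpha_k\to0$ so that the sets $E_k=\{|\pi_k-v_k|\le\alpha_k\}$ satisfy $\operatorname{meas}E_k\to T$. The functions $\tilde v_k=\chi_{E_k}\pi_k$ belong to $R$ and satisfy (6.2) in place of $\hat v_k$. By (4.3) and (6.1),

$$\|\tilde v_k-v_k\|_1\to0,\qquad l(\tilde v_k)\to0. \tag{6.3}$$

This settles the case $d=0$. Let $d\ge1$.

(b) *Suppose that $l(R)=\mathbb R^d$.* Fix $e_i^\pm\in R$ such that $l(e_i^\pm)$ is plus or minus the $i$th unit vector, and put

$$\hat v_k=\tilde v_k+\sum_{i=1}^d\Big[\big(l_i(\tilde v_k)\big)_+\,e_i^-+\big(-l_i(\tilde v_k)\big)_+\,e_i^+\Big].$$

Then $\hat v_k\in R$ and $l(\hat v_k)=0$. By (6.3), $\|\hat v_k-\tilde v_k\|_\infty\to0$, so (6.2) holds.

(c) *Suppose that $l(R)\ne\mathbb R^d$.* The convex cone $l(R)$ then lies in a closed half-space whose boundary contains $0$. Multiplying $A$ on the left by a constant invertible matrix, we may assume that its first row $A_1$ satisfies $\int_0^TA_1v\,dt\ge0$ for all $v\in R$. If $v\in R$, then $\chi_Ev\in R$ for every set $E$. It follows that

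$$A_1v\ge0\quad\text{a.e., for every }v\in R. \tag{6.4}$$

Thus $\|A_1\tilde v_k\|_1=l_1(\tilde v_k)$, and (6.3) gives $\|A_1v_k\|_1\to0$.

Consequently, the original sequence $v_k$ still satisfies (6.1) if the row $A_1$ is removed from $A$ and appended to $P$. The induction hypothesis, applied to this new pair of matrices, gives functions $\hat v_k$ and new sets $E_k$ satisfying (6.2), with

$$\hat v_k\in R,\qquad A_1\hat v_k\le0\ \text{a.e.},\qquad l_i(\hat v_k)=0\quad(i\ge2).$$

By (6.4), $A_1\hat v_k=0$ a.e. Hence $l(\hat v_k)=0$. □

**Remark 6.2.** The sets $E_k$ cannot be omitted, even if the $L^2$ norm is used in (6.2). For $N=1$, $P=-1$ and $A=1$, the only solution of the system is zero. Yet $v_k=\sqrt k\,\chi_{[0,T/k]}$ satisfies (6.1) and has $\|v_k\|_2=\sqrt T$.

### 6.2. Proof of Lemma 4.2

We regard the initial state and the slacks of the endpoint inequalities as integrals of additional controls. For $V=(v,b,s)\in L^\infty(0,T;\mathbb R^m\times\mathbb R^n\times\mathbb R^I)$, define $x_V$ and $\zeta_V$ by

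$$\dot x_V=f_uv+f_yx_V,\qquad x_V(0)=\int_0^Tb\,dt,\qquad\zeta_V=(x_V(0),x_V(T)).$$

The map $V\mapsto x_V$ is linear, and $\|x_V\|_\infty\le\mathrm{const}\,\|V\|_1$. Consider the system

$$\begin{aligned}
&Gv\le0,\qquad -s\le0\quad\text{a.e.},\\
&\phi_i'(\eta)\zeta_V+\int_0^Ts_i\,dt=0\quad(i\in I),\qquad\phi_i'(\eta)\zeta_V=0\quad(i>r_1).
\end{aligned} \tag{6.5}$$

By the variation of constants formula, it has the form $PV\le0$, $\int_0^TAV\,dt=0$, with $P$ and $A$ bounded and measurable. Each of its solutions gives a critical direction $(v,x_V)$.

Given the sequence $z_k$, let $V_k=(v_k,b_k,s_k)$, where $b_k$ and $s_k$ are the constant functions

$$b_k=x_k(0)/T,\qquad s_{ki}=(-\phi_i'(\eta)\zeta_k)_+/T .$$

Since $\rho(z_k)\to0$, Gronwall's inequality gives $\|x_{V_k}-x_k\|_\infty\to0$. At $V=V_k$, the left-hand sides of the equalities in (6.5) are therefore $(\phi_i'(\eta)\zeta_k)_++o(1)$ for $i\in I$ and $\phi_i'(\eta)\zeta_k+o(1)$ for $i>r_1$. They tend to zero, as does $\|(PV_k)_+\|_1=\|(Gv_k)_+\|_1$. Moreover, $V_k$ is bounded in $L^2$.

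Lemma 6.1 now provides solutions $\hat V_k=(\hat v_k,\hat b_k,\hat s_k)$ of (6.5) and sets $E_k$ with

$$\operatorname{meas}E_k\to T,\qquad\|\hat V_k-\chi_{E_k}V_k\|_\infty\to0 .$$

By (4.3), $\|\hat V_k-V_k\|_1\to0$, and hence $\|x_{\hat V_k}-x_k\|_\infty\to0$. The directions $\hat z_k=(\hat v_k,x_{\hat V_k})\in\mathcal K$ have the required property. □
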